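# Distributionally Robust Stochastic Control with Overlapping Confidence Sets

Claude

*Autonomous unpublished manuscript*

***Abstract*— Probability bounds on confidence sets are a convenient description of a partially known disturbance distribution. Their standard dual reformulation, however, requires the sets to be nested or disjoint. We remove this requirement for finite-horizon problems with affine dynamics, convex costs and constraints, and compactly supported disturbances. We give an exact dual Bellman equation whose constraints range over convex sets. We construct conic representations of these sets, provided that every confidence set that crosses another one, or touches the boundary of a larger one, is delimited by linear inequalities. The representations have polynomial size in any disturbance dimension if the graph of crossings has bounded treedepth, or bounded degree and treewidth. Nested families are the case of treedepth one. For each fixed graph with clique number $k$ and polytopes with $O(M)$ inequalities, the worst-case size of an exact linear reformulation is $M^{\Theta(k)}$. The results also correct the published dual Bellman equation for nested sets. An inventory example illustrates the method.**

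## I. Introduction

A controller often has access to statements of the form "the disturbance lies in this region with probability between 0.6 and 0.8," but not to a full distribution. Distributionally robust control guards against every distribution consistent with such statements. When the regions come from different sensors, forecasts or operating regimes, they may overlap in an arbitrary way.

Confidence sets have been used for Markov decision processes in [3], [4], and a general dynamic game formulation is given in [5]. For single-stage problems, Wiesemann *et al.* [2] obtain an exact conic reformulation when any two sets are disjoint or one lies in the interior of the other. Without this *nesting condition*, they prove NP-hardness and offer conservative approximations. Yang [1, Theorem 2] states a dual Bellman equation for continuous-state control under a weaker condition, in which nested sets may touch. Recently, Bertsimas *et al.* [6] treated more general costs and accommodated weak nesting through an alternative ambiguity set with linearly defined confidence sets. A primal alternative to dualization is studied in [7].

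Duality itself does not need nesting. One can divide the support into atoms and solve a linear program over their masses, as in Hailperin [8]. The difficulty is that the atoms are not convex. With $N$ sets of $M$ inequalities each, the direct disjunctive description of one atom can have $M^{N-1}$ terms.

This paper makes three contributions. First, we construct exact conic representations of the convex hulls of the atoms, assuming that crossing or touching sets are delimited by linear inequalities. The size is governed by the graph that records which sets cross. Second, we obtain an exact dual Bellman equation for convex problems, without a nesting or Slater condition. Its constraint sets have polynomial size when this graph has bounded treedepth, or bounded degree and treewidth. To our knowledge, no exact convex reformulation of polynomial size was known for these classes. The equation also repairs [1, Theorem 2], which is not exact as printed. Third, we prove unconditional lower bounds. They show that the best exponent of $M$ in our bounds has the right order for every graph, and that the linearity assumption cannot simply be dropped.

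Our construction uses Balas's description of the convex hull of a union [9]. It alternates hulls with intersections, as Fiorini *et al.* [10] do for Boolean formulas. The idea that non-interacting excluded regions can be convexified separately appears for quadratic constraints in [11] and for forbidden vertices in [12]. We add rules for regions that do interact, together with bounds on the resulting size.

Section II describes the model. Section III constructs the convex hulls. Section IV contains the dual Bellman equation and the lower bounds, and Section V treats an inventory problem.

We write $\mathcal P(X)$ for the Borel probability measures on $X$, and $\operatorname{cl}$, $\operatorname{int}$ and $\operatorname{conv}$ for closure, interior and convex hull. The stages are $\mathcal T:=\{0,\dots,T-1\}$.

## II. Problem Setup

### A. Ambiguity with Overlapping Confidence Sets

Consider the system $x_{t+1}=f(x_t,u_t,w_t)$ with $x_t\in\mathbb R^n$, $u_t\in\mathbb U(x_t)\subseteq\mathbb R^m$ and $w_t\in\mathbb R^l$. The distribution of $w_t$ belongs to

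$$\mathbb D_t:=\{\mu\in\mathcal P(\mathbb R^l)\mid \underline p^i\le\mu(\mathcal C^i)\le\overline p^i,\ i=1,\dots,N\},\tag{1}$$

where $\mathcal C^i=\{w\mid \mathbf C^iw\preceq_{K^i}\mathbf d^i\}$ for a proper cone $K^i$. All data in (1), and all objects derived from them, may depend on $t$. We suppress this index.

**Assumption 1.** *The set $\mathbb D_t$ is nonempty. The confidence sets are nonempty, distinct and contained in $\mathcal C^N$. The set $\mathcal C^N$ is compact, and $\underline p^N=\overline p^N=1$.*

Two confidence sets *cross* if they intersect and neither contains the other. The *crossing graph* $G$ on $\{1,\dots,N\}$ joins the pairs that cross. We use three parameters.

- The *overlap number* $k$ is the largest number of confidence sets that have a common point and are pairwise incomparable under inclusion.
- $\Delta$ is the maximum degree of $G$.
- $h$ is the *treedepth* of $G$. Treedepth is $0$ for the graph without vertices and is the maximum over the components for a disconnected graph. For a connected graph, it is one plus the least treedepth obtained by deleting a vertex.

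The overlap number is at most the clique number of $G$, so $k\le\min\{h,\Delta+1\}$. The nesting condition of [1] says precisely that $G$ has no edges, that is, $h=1$.

The *pattern* of $w\in\mathcal C^N$ is $\{i\mid w\in\mathcal C^i\}$. Let $\mathcal S$ be the set of patterns that occur. For $S\in\mathcal S$, define the *atom* and its hull by

$$\mathcal A_S:=\bigcap_{i\in S}\mathcal C^i\setminus\bigcup_{j\notin S}\mathcal C^j,\qquad \mathcal H_S:=\operatorname{cl}\operatorname{conv}\mathcal A_S .$$

The next assumption is needed only to represent these hulls.

**Assumption 2.** *There is an integer $M\ge1$ such that each $\mathcal C^j$, $j\ne N$, is of at least one of the following types:*

- (i) (Cut type) *It is obtained from the intersection of the confidence sets strictly containing it by imposing at most $M$ linear inequalities.*
- (ii) (Interior type) *It crosses no confidence set and lies in the interior of every confidence set strictly containing it.*

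This covers all families of polytopes, all conic families that are nested in the sense of [2], and mixtures such as overlapping polyhedral pieces of an ellipsoid.

### B. Bellman Equation

Given a stage cost $r$ and a terminal cost $q$, let $v_T:=q$ and

$$v_t(x):=\inf_{u\in\mathbb U(x)}\Big[r(x,u)+\sup_{\mu\in\mathbb D_t}\int v_{t+1}(f(x,u,w))\,\mathrm d\mu(w)\Big].\tag{2}$$

Under the measurable selection conditions of [1], $v_0$ is the optimal worst-case cost against an adversary who chooses a distribution in $\mathbb D_t$ at each stage [1, Theorem 1]. Our results concern the recursion (2) itself and do not use those conditions.

**Assumption 3.** *The functions $r$ and $q$ are real-valued, convex and bounded below. The map $f$ is affine. Each $\mathbb U(x)$ is nonempty, and the graph of $\mathbb U$ is convex.*

Under Assumptions 1 and 3, each $v_t$ is finite and convex, hence continuous (cf. [1, Proposition 3]). Indeed, by backward induction the bracket in (2) is finite, bounded below and jointly convex. Partial minimization over a convex graph preserves these properties.

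### C. Two Gaps in the Nested Formula

Write $y^i:=\kappa^i-\lambda^i$. The program in [1, Theorem 2] minimizes $r(x,u)+\sum_i(\overline p^i\kappa^i-\underline p^i\lambda^i)$ over $u\in\mathbb U(x)$, $\kappa,\lambda\ge0$ and $\nu^i$ in the dual cone of $K^i$, subject to

$$(\mathbf C^iw-\mathbf d^i)^\top\nu^i+\sum_{i':\,\mathcal C^{i'}\supseteq\mathcal C^i}y^{i'}\ge v_{t+1}(f(x,u,w))\quad\forall w\in\mathcal C^N,\ \forall i.\tag{3}$$

**Example 1.** Let $T=1$, $x=0$, $\mathbb U=\{0\}$, $r=0$, $f=x+u+w$ and $\mathcal C^2=[-1,1]$. Describe each interval by its two endpoint inequalities. Both instances below satisfy all assumptions of [1].

(a) Let $q(x)=|x|$, $\mathcal C^1=[-\frac12,\frac12]$ and $[\underline p^1,\overline p^1]=[\frac12,1]$. Then $v_0(0)=\frac34$. Averaging (3) over $w=\pm1$ gives $y^1+y^2\ge1$ and $y^2\ge1$. The objective is therefore at least $\frac12y^1+y^2\ge1$. The gap arises because Lagrangian duality need not be exact for the maximization of a convex function.

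(b) One might instead drop $\nu^i$ and impose the $i$th constraint only on $\mathcal C^i$. This fails when sets touch. Let $q(x)=\max\{x,0\}$, $\mathcal C^1=[0,1]$ and $[\underline p^1,\overline p^1]=[0,\frac12]$. Then $v_0(0)=\frac12$, but the constraint on $\mathcal C^2$ forces the objective $\frac12\kappa^1+y^2$ to be at least $1$.

Both gaps disappear when the constraints are imposed on the hulls $\mathcal H_S$.

## III. Convex Hulls of the Atoms

Throughout this section, Assumptions 1 and 2 hold. We fix $S\in\mathcal S$ and put $P:=\bigcap_{i\in S}\mathcal C^i$.

### A. Holes and Expressions

Among the sets $\mathcal C^j$, $j\notin S$, that meet $P$, keep those that are maximal under inclusion. We call the corresponding compact convex sets $Q_j:=\mathcal C^j\cap P$ *holes*. They have three properties.

**(H1)** The atom $\mathcal A_S$ is $P$ minus the holes. No point lies in more than $k$ holes, and holes that are not adjacent in $G$ are disjoint. The last two claims hold because the retained sets are pairwise incomparable.

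**(H2)** A hole of interior type is disjoint from the other holes and lies in $\operatorname{int}P$. Indeed, $\mathcal C^j$ meets each $\mathcal C^i$, $i\in S$, without crossing it. It cannot contain $\mathcal C^i$, since $\mathcal A_S\ne\emptyset$. Hence $\mathcal C^j\subseteq\operatorname{int}\mathcal C^i$.

**(H3)** Let $J$ index the holes that are not of interior type. For each $j\in J$ there are affine functions $g_{j1},\dots,g_{jM}$ with

$$Q_j=\{w\in P\mid g_{ja}(w)\le0,\ a=1,\dots,M\}.$$

This holds because, by maximality, every confidence set strictly containing $\mathcal C^j$ has its index in $S$.

A *cell* is the intersection of $P$ with at most $N-1$ strict or non-strict affine inequalities. An *expression* is a rooted tree whose leaves are closures of cells and whose internal nodes take either the intersection or the convex hull of the union of their children. We identify an expression with the compact convex set at its root.

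A *block* is a system in $l+1$ variables. It consists of one homogenized copy of the conic constraints of $P$ and at most $N$ linear inequalities.

**Lemma 1.** *An expression with $L$ leaves is the projection of a set in $O(Ll)$ variables defined by at most $L$ blocks and $O(Ll)$ linear equations.*

*Proof.* For a compact convex set $X$, let $\hat X:=\{(\theta w,\theta)\mid\theta\ge0,\ w\in X\}\cup\{0\}$. This operation turns intersections into intersections and convex hulls of unions into Minkowski sums.

An empty leaf gives $\{0\}$. The closure of a nonempty cell is obtained by making its inequalities non-strict, as one sees by moving along a segment toward a point of the cell. It therefore has the form $X=\{w\mid\mathbf Cw\preceq\mathbf d\}$. Since $X$ is nonempty and bounded, $\mathbf Cw\preceq0$ implies $w=0$. Thus $\hat X=\{(w,\theta)\mid\mathbf Cw\preceq\theta\mathbf d,\ \theta\ge0\}$, which is a block.

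After contracting nodes with one child, the tree has fewer than $2L$ nodes. Give each node a vector $(w,\theta)$. Require it to equal each child's vector at an intersection node, and the sum of the children's vectors at a hull node. Finally, set $\theta=1$ at the root. □

**Definition 1.** *Let $R$ be a cell and $I\subseteq J$. An expression $X$ is* valid *for $(R,I)$ if*

- (V1) *$R\cap\mathcal A_S\subseteq X$;*
- (V2) *$X\cap O=\emptyset$ for every open half-space $O$ with $R\cap O\subseteq\bigcup_{j\in I}Q_j$.*

We repeatedly use the connectedness of convex sets. If a convex set is partitioned into finitely many relatively closed subsets, at most one of them is nonempty.

**Lemma 2.** *An expression $X$ that is valid for $(P,J)$ equals $\mathcal H_S$.*

*Proof.* By (V1), $\mathcal H_S\subseteq X$. A point outside $\mathcal H_S$ lies in an open half-space $O$ that misses $\mathcal A_S$. The holes then cover $P\cap O$.

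If $P\cap O$ met a hole of interior type, then (H2) and connectedness would give $P\cap O\subseteq\operatorname{int}P$. This is impossible, because a point of $P$ lying deepest in $O$ is a boundary point of $P$. Hence the holes in $J$ cover $P\cap O$, and (V2) gives $X\cap O=\emptyset$. □

### B. Reduction Rules

We need a standard separation fact. If the holes $Q_j$, $j\in I'$, have no common point, then there are affine functions $\ell_j$ with

$$\ell_j<0\ \text{ on }Q_j,\qquad\sum_{j\in I'}\ell_j\equiv0.\tag{4}$$

To see this, strictly separate $\prod_jQ_j$ from the diagonal subspace. This gives vectors $c_j$ with $\sum_jc_j=0$ and $\sum_j\max_{Q_j}c_j^\top w<0$. Choose $\beta_j>\max_{Q_j}c_j^\top w$ with $\sum_j\beta_j=0$, and set $\ell_j(w):=c_j^\top w-\beta_j$.

**Lemma 3.** *The leaf $\operatorname{cl}R$ is valid for $(R,\emptyset)$. If each $X(R',I')$ below is valid for $(R',I')$, then each of the following expressions is valid for $(R,I)$.*

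(R1) (Splitting) *If $I^1,\dots,I^s$ are the components of the induced graph $G[I]$, take*
$$\bigcap_{a=1}^sX(R,I^a).$$

(R2) (Branching) *For $j\in I$, take*
$$\operatorname{conv}\bigcup_{a=1}^MX(R\cap\{g_{ja}>0\},\,I\setminus\{j\}).$$

(R3) (Separation) *For $I'\subseteq I$ with $|I'|=k+1$ and $\ell_j$ as in* (4)*, take*
$$\operatorname{conv}\bigcup_{j\in I'}X(R\cap\{\ell_j\ge0\},\,I\setminus\{j\}).$$

(R4) (Localization) *Fix $j\in I$. Let $I_1$ be the vertices of $G[I]$ at distance at most one from $j$, and $I_2$ those at distance exactly two. For $i\in I_2$, choose an affine $\ell_{ji}$ that is negative on $Q_j$ and positive on $Q_i$. Put $R_i:=R\cap\{\ell_{ji}\ge0\}$ and $R_0:=R\cap\{\ell_{ji}\le0\ \forall i\in I_2\}$. Take*
$$X(R,I\setminus\{j\})\ \cap\ \operatorname{conv}\Big(X(R_0,I_1)\cup\bigcup_{i\in I_2}X(R_i,I\setminus\{j\})\Big).$$

*Proof.* An open half-space that misses $R$ also misses $\operatorname{cl}R$, which proves the first claim. The separating functions in (R3) and (R4) exist by (H1) and (4).

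At every hull node, the new cells cover $R\cap\mathcal A_S$. This follows from (H3) in (R2), from $\sum_j\ell_j\equiv0$ in (R3), and from the definition of the cells in (R4). Hence (V1) holds in all cases.

For (V2), suppose that the convex set $Z:=R\cap O$ is covered by the holes in $I$. An intersection misses $O$ if one of its terms does. A convex hull misses $O$ if all of its terms do.

In (R1), holes in different components are disjoint. By connectedness, one component covers $Z$, and its term misses $O$.

In (R2) and (R3), each new cell is disjoint from the hole removed in its term. The remaining holes thus cover its intersection with $O$, so every term misses $O$.

In (R4), if $Z\cap Q_j=\emptyset$, then $X(R,I\setminus\{j\})$ misses $O$. Suppose instead that $Z$ meets $Q_j$. For $i\in I_2$, the cell $R_i$ is disjoint from $Q_j$, so $X(R_i,I\setminus\{j\})$ misses $O$.

It remains to treat $Z_0:=R_0\cap O$. This convex set contains $Z\cap Q_j$ and misses every hole in $I_2$. It is therefore covered by the holes in $I_1$ and those in $I\setminus(I_1\cup I_2)$. No edge joins these two groups, and $Z_0$ meets a hole of the first. By connectedness, the holes in $I_1$ cover $Z_0$. Hence $X(R_0,I_1)$ also misses $O$. □

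Rule (R4) removes a prescribed hole with a number of branches independent of $M$. The inequalities of the holes are then enumerated only once along each branch, inside a single neighborhood.

### C. Size of the Representation

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold. Each $\mathcal H_S$ has a conic representation as in Lemma 1, where $L$ can be taken no larger than any of the following:*

- (a) $NM^h$;
- (b) $(k+1)^NM^k$;
- (c) $N(\Delta^2-\Delta+2)^h(k+1)^{\Delta+1}M^k$;
- (d) $(NM)^{\lceil\log_2N\rceil}$, *provided that $k\le2$.*

*Proof.* By Lemmas 1 and 2, it suffices to build an expression valid for $(P,J)$ with the stated number of leaves. Each branch of (R1)–(R4) removes at least as many holes as it adds inequalities. Cells therefore never need more than $|J|\le N-1$ inequalities. Write $h(I)\le h$ for the treedepth of $G[I]$.

(a) If $G[I]$ is disconnected, apply (R1). If it is nonempty and connected, apply (R2) to a vertex whose deletion lowers the treedepth. By induction on $|I|$, there are at most $\max\{1,|I|\}M^{h(I)}$ leaves.

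(b) Apply (R3) while $|I|>k$, and then apply (R2) to the remaining holes. This gives at most $(k+1)^{|I|}M^k$ leaves.

(c) Proceed as in (a), with (R4) in place of (R2), and build $X(R_0,I_1)$ by the method of (b). Since $|I_1|\le\Delta+1$, that term has at most $L_0:=(k+1)^{\Delta+1}M^k$ leaves. Moreover, $|I_2|\le\Delta(\Delta-1)$.

Put $\gamma:=\Delta^2-\Delta+2$. We claim that there are at most $\max\{1,|I|\}\gamma^{h(I)}L_0$ leaves. The claim holds for $I=\emptyset$ and is preserved by (R1). For (R4), the count is at most

$$(\gamma-1)|I|\gamma^{h(I)-1}L_0+L_0\le|I|\gamma^{h(I)}L_0 .$$

(d) We may assume $J\ne\emptyset$. Define $Y_0(R):=\operatorname{cl}R$ and

$$Y_s(R):=\bigcap_{j\in J}\operatorname{conv}\bigcup_{a=1}^MY_{s-1}(R\cap\{g_{ja}>0\}).$$

This expression satisfies (V1) and has at most $(NM)^s$ leaves. We show by induction that $Y_s(R)$ misses $O$ whenever $Z=R\cap O$ is covered by the holes in $J$ and meets fewer than $2^s$ of them. If $Z$ is empty, as it must be for $s=0$, this follows from $Y_s(R)\subseteq\operatorname{cl}R$.

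Otherwise, form a graph on the holes in $J$ that meet $Z$, joining two if they have a common point in $Z$. Choose a witness point in $Z$ for each vertex and each edge, and let $Z'\subseteq Z$ be the convex hull of these points. The sets $Z'\cap Q_j$ cover $Z'$. As no three of them meet, their nerve is exactly this graph. By the nerve theorem, the nerve of finitely many compact convex sets is homotopy equivalent to their union [13]. The graph is thus contractible, so it is a tree.

Choose a vertex $j$ whose deletion leaves components of at most half the size of the tree. Each convex set $Z\cap\{g_{ja}>0\}$ misses $Q_j$. By connectedness, it meets holes from at most one component, hence fewer than $2^{s-1}$ holes. The induction hypothesis shows that the $j$th term of $Y_s(R)$ misses $O$.

Finally, take $s=\lceil\log_2N\rceil\le N-1$. Since $|J|<2^s$, the expression $Y_s(P)$ is valid for $(P,J)$. □

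None of these bounds involves the dimension $l$. Once the order of deletions is chosen, the construction needs only emptiness tests and the separating functions (4). For polytopes, both are linear programs.

## IV. Strong Duality-Based Reformulation

### A. Dual Bellman Equation

**Theorem 2.** *Suppose that Assumptions 1 and 3 hold. For all $(t,x)\in\mathcal T\times\mathbb R^n$,*

$$\begin{aligned}v_t(x)=\inf_{u,\kappa,\lambda}\ &r(x,u)+\sum_{i=1}^N(\overline p^i\kappa^i-\underline p^i\lambda^i)\\ \text{s.t. }\ &v_{t+1}(f(x,u,w))\le\sum_{i\in S}(\kappa^i-\lambda^i)\quad\forall w\in\mathcal H_S,\ \forall S\in\mathcal S,\\ &u\in\mathbb U(x),\quad\kappa,\lambda\in\mathbb R^N_+,\end{aligned}\tag{5}$$

*and $|\mathcal S|\le N^k$. For each $u$, the infimum over $(\kappa,\lambda)$ is attained.*

*If Assumption 2 also holds, the sets $\mathcal H_S$ have the conic representations of Theorem 1, which do not depend on $x$, $u$ or $v_{t+1}$. Relative to the description of $\mathbb D_t$, their total size is*

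- (i) *polynomial if $G$ has bounded treedepth;*
- (ii) *polynomial if $G$ has bounded degree and bounded treewidth;*
- (iii) *quasi-polynomial if $k\le2$, whatever the graph $G$.*

*Proof.* Fix $x$ and $u$. Let $g(w):=v_{t+1}(f(x,u,w))$ and $\sigma_S:=\sup_{\mathcal A_S}g$. The atoms partition $\mathcal C^N$, so

$$\sup_{\mu\in\mathbb D_t}\int g\,\mathrm d\mu=\max_{\pi\ge0}\Big\{\sum_{S\in\mathcal S}\pi_S\sigma_S\ \Big|\ \underline p^i\le\sum_{S\ni i}\pi_S\le\overline p^i\ \ \forall i\Big\}.\tag{6}$$

For "$\le$", take $\pi_S=\mu(\mathcal A_S)$. For "$\ge$", place mass $\pi_S$ at a point of $\mathcal A_S$ where $g$ is within $\epsilon$ of $\sigma_S$, and let $\epsilon\to0$.

The linear program in (6) is feasible and bounded. Its dual therefore attains the same value. That dual minimizes $\sum_i(\overline p^i\kappa^i-\underline p^i\lambda^i)$ over $\kappa,\lambda\ge0$, subject to $\sigma_S\le\sum_{i\in S}(\kappa^i-\lambda^i)$ for all $S$. Since $g$ is convex and continuous, $\sigma_S=\max_{\mathcal H_S}g$. Adding $r$ and taking the infimum over $u$ proves (5).

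A pattern is determined by its inclusion-minimal sets, and there are between one and $k$ of these. Hence $|\mathcal S|\le N^k$.

Claim (i) follows from Theorem 1(a) and $k\le h$. A graph of treewidth $\tau$ has treedepth $O((\tau+1)\log(N+1))$ [14]. Thus (ii) follows from Theorem 1(c) and $k\le\Delta+1$. Claim (iii) follows from Theorem 1(d). □

For the nested families of [1], program (5) has at most $N$ semi-infinite constraints, as (3) does. Under Assumption 2, each uses at most $NM$ blocks. Under the stricter nesting of [2], we have $J=\emptyset$, and the hulls are the confidence sets themselves.

Checking a constraint of (5) requires maximizing a convex function. For polyhedral data, this step can be dualized exactly.

**Corollary 1.** *Suppose that Assumptions 1–3 hold and that all $K^i$ are nonnegative orthants. Write $\mathcal H_S=\{w\mid\exists z:\mathbf F_Sw+\mathbf F_S'z\le\mathbf e_S\}$ as in Theorem 1. Let $f(x,u,w)=f_0(x,u)+Ew$ and $v_{t+1}(x)=\max_a(\alpha_a^\top x+\beta_a)$, with finitely many pieces. The semi-infinite constraints in* (5) *hold if and only if, for all $S$ and $a$, there is $\nu_{Sa}\ge0$ with*

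$$\mathbf F_S^\top\nu_{Sa}=E^\top\alpha_a,\qquad(\mathbf F_S')^\top\nu_{Sa}=0,$$

$$\mathbf e_S^\top\nu_{Sa}+\alpha_a^\top f_0(x,u)+\beta_a\le\sum_{i\in S}(\kappa^i-\lambda^i).$$

*Proof.* Apply linear programming duality to the maximum of $\alpha_a^\top Ew$ over the nonempty compact set $\mathcal H_S$. □

If, in addition, $r$, $q$ and the graph of $\mathbb U$ are polyhedral, then by backward induction every Bellman step is a linear program and every $v_t$ is piecewise affine. The number of pieces may grow with the horizon. Our size bounds concern one step.

**Remark 1.** The same hulls accommodate a moment condition $\int\Phi w\,\mathrm d\mu=\eta$, as used in [2]. Assume that $\eta$ lies in the relative interior of the set of moments attainable in $\mathbb D_t$. The worst-case expectation is a finite concave function on that set, so it has a supergradient at $\eta$. Its value there is consequently

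$$\min_\zeta\Big[\zeta^\top\eta+\sup_{\mu\in\mathbb D_t}\int\big(g(w)-\zeta^\top\Phi w\big)\,\mathrm d\mu(w)\Big].$$

The integrand is still convex, so the proof of Theorem 2 applies.

### B. Lower Bounds

Consider the cone

$$\mathcal E:=\Big\{(\alpha,\tau)\ \Big|\ \sup_{\mu\in\mathbb D_t}\int\alpha^\top w\,\mathrm d\mu(w)\le\tau\Big\}.$$

An *exact linear reformulation* is a polyhedron that projects onto $\mathcal E$, and its size is its number of inequalities. Such a reformulation need only handle linear value functions. Corollary 1 provides one.

**Theorem 3.**

- (i) *Take any graph on $N-1\ge1$ vertices, with clique number $k$, and any integer $M\ge3$. There is a family of polytopes satisfying Assumptions 1 and 2, with overlap number $k$, whose crossing graph is this graph plus the isolated vertex $N$, and for which every exact linear reformulation has size at least $(M/2)^{0.58k}$. Its support has $O(N^2+k^2\log^2M)$ inequalities.*
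- (ii) *For each integer $c\ge1$, there is a family $\mathcal C^1\subsetneq\mathcal C^2$ satisfying Assumption 1 for which every semidefinite representation of $\mathcal H_{\{2\}}$ has matrix size $2^{\Omega(c^{2/13})}$. Here $\mathcal C^2$ is a polytope with $O(c^2)$ inequalities, and $\mathcal C^1$ adds one convex quadratic inequality.*

*Proof.* The correlation polytope $\mathrm{COR}(c)$ is the convex hull of the points $(y,(y_ay_{a'})_{a<a'})$ with $y\in\{0,1\}^c$. Every polyhedron projecting onto it has at least $1.5^c$ inequalities [15]. Every semidefinite representation of it has matrix size $2^{\Omega(c^{2/13})}$ [16].

Let $W$ be the polytope of all $(y,Y,s)$ with $y\in[0,1]^c$, $s\in[0,1]$ and

$$\max\{0,y_a+y_{a'}-1\}\le Y_{aa'}\le\min\{y_a,y_{a'}\}\qquad(a<a').$$

For binary $y$, these inequalities force $Y_{aa'}=y_ay_{a'}$. In both parts we set $\underline p^j=\overline p^j=0$ for $j<N$. Then $\mathbb D_t$ consists of all distributions on $\mathcal A:=\mathcal A_{\{N\}}$. Hence $\mathcal E$ is the epigraph of the support function of $\mathcal H:=\mathcal H_{\{N\}}=\operatorname{conv}\operatorname{cl}\mathcal A$.

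(i) Number the vertices so that $e^*:=\{1,\dots,k\}$ is a clique. Let $b:=\lfloor\log_2(M-1)\rfloor$ and $c:=kb$. Divide the coordinates of $y$ into groups $B_1,\dots,B_k$ of size $b$, and put

$$\rho_j(y):=\sum_{a\in B_j}\min\{y_a,1-y_a\}.$$

The condition $\rho_j(y)\ge s$ amounts to $2^b\le M-1$ linear inequalities.

Let $\Sigma$ be the probability simplex whose coordinates $z_e$ are indexed by the singletons, the edges and $e^*$, all viewed as sets of vertices. Set $\mathcal C^N:=W\times\Sigma$. For $j<N$, obtain $\mathcal C^j$ from $\mathcal C^N$ by imposing

$$\sum_{e\ni j}z_e\ge\tfrac23,\qquad\text{and also}\quad\rho_j(y)\ge s\ \text{ if }j\le k.$$

Non-adjacent vertices share no index $e$, so their sets are disjoint. A point with $s=0$ and $z_e=1$ lies in $\mathcal C^j$, $j<N$, exactly when $j\in e$. Thus these sets are pairwise incomparable, adjacent ones intersect, and the overlap number is $k$.

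We now determine the points of $\operatorname{cl}\mathcal A$ with $s=0$ and $z_{e^*}=1$. A point of $\mathcal A$ with $z_{e^*}\ge\frac23$ has $\rho_j(y)<s$ for all $j\le k$. Every such limit point therefore has binary $y$. Conversely, each point of $\mathcal C^N$ with binary $y$, $s>0$ and $z_{e^*}=1$ belongs to $\mathcal A$. In particular, $\mathbb D_t\ne\emptyset$. It follows that the face $\mathcal H\cap\{s=0,\ z_{e^*}=1\}$ is a copy of $\mathrm{COR}(c)$.

Suppose that a polyhedron with $L$ inequalities projects onto $\mathcal E$. Since $\mathcal E$ is a cone, the recession cone of this polyhedron also projects onto $\mathcal E$, so we may take the system to be homogeneous. Now $w\in\mathcal H$ if and only if $\alpha^\top w-\tau\le0$ follows from that system. By Farkas' lemma, this is a linear system in $w$ and multipliers, whose only inequalities are $L$ sign constraints (cf. [17]). Restricting to the face above gives

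$$L\ge1.5^{kb}\ge(M/2)^{0.58k},$$

because $2^b\ge M/2$ and $\log_21.5>0.58$.

(ii) Take $\mathcal C^2:=W$ and $\mathcal C^1:=W\cap\{\sum_ay_a(1-y_a)\ge s\}$. The points of $\operatorname{cl}\mathcal A$ with $s=0$ are exactly the points of $W$ with $s=0$ and binary $y$. Hence $\mathcal H\cap\{s=0\}$ is a copy of $\mathrm{COR}(c)$, and [16] applies. □

Fix a crossing graph with clique number $k$, and consider polytopes with $O(M)$ inequalities each. Theorem 1(b) and Corollary 1 give an exact linear reformulation of size $O(M^{k+1})$. By Theorem 3(i), size $\Omega(M^{0.58k})$ can be necessary. The worst-case size is thus $M^{\Theta(k)}$ for every graph.

The family in part (ii) satisfies the nesting condition of [1]. For this family, no other closed convex set can replace $\mathcal H_{\{2\}}$ in (5), because the worst-case expectations of linear functions are its support function. Some restriction such as Assumption 2 is therefore needed for small convex constraint sets, even in the nested case.

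## V. Application to Inventory Control

Suppose that one warehouse serves $l$ stores, so that $x_{t+1}=x_t+u_t-\mathbf 1^\top w_t$. Describe the demand vector by $N-1$ polyhedral regimes inside a polyhedral support, with at most $M$ inequalities each. Assume that only consecutive regimes intersect, and that they cross. The regimes then form a path in $G$, so $k,\Delta\le2$ and $h=\lceil\log_2N\rceil$. Theorem 1(c) represents each hull with $O(N^3M^2)$ blocks, for any number of stores.

A small instance shows the effect on the order quantity. Let $l=2$, $T=1$, $x_0=0$, $\mathbb U=[0,10]$, $r=0$ and $q(x)=|x|$. Take

$$\mathcal C^1=[0,2]^2,\qquad\mathcal C^2=[1,3]^2,\qquad\mathcal C^3=[0,3]^2,$$

with $\mu(\mathcal C^1)\le0.7$ and $\mu(\mathcal C^2)\le0.1$. The total demand has the following ranges over the four hulls.

| Pattern $S$ | $\{1,3\}$ | $\{2,3\}$ | $\{1,2,3\}$ | $\{3\}$ |
|---|---|---|---|---|
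| Total demand | $[0,3]$ | $[3,6]$ | $[2,4]$ | $[2,4]$ |

For $u\in[\frac32,3]$, formula (6) gives the worst-case cost

$$0.1(6-u)+0.2(4-u)+0.7\max\{u,4-u\}.$$

By convexity, the optimal order is $u=2$, with cost $2.2$. In (5), this value is attained by $\kappa=(0,2,2)$ and $\lambda=0$.

If each atom is instead replaced by the intersection of the sets containing it, the upper probability bounds have no effect. That model orders $u=3$ and reports a cost of $3$, while the true worst-case cost of this order is $2.6$.

## VI. Conclusion and Future Work

For convex control problems in which crossing or touching confidence sets are delimited linearly, nesting is the first level of a hierarchy of exact dual Bellman equations of polynomial size. The clique number of the crossing graph determines, up to a constant factor, the worst-case exponent of the number of inequalities.

We have not settled whether a bounded overlap number alone guarantees a size polynomial in $N$. Our general bounds are quasi-polynomial for $k=2$ and exponential in $N$ for $k\ge3$. It would also be useful to combine the representations with value function approximation, so as to limit the growth in the number of affine pieces over long horizons.
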